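# A short proof of uniform consistency for contextual chance constraints under decision-dependent uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** Liu, Wang, Yan and Zhang (2026) estimate a decision-dependent feasibility probability by averaging over a cluster of similar observations. Their main theorem asserts uniform consistency for nearest-neighbor, fixed-radius and tree clusters, with rates for the first two. **Methodology/results:** We derive all three cases from one elementary inequality, proved in full. The theorem is false as printed, so we prove a corrected statement and justify each correction with a counterexample. The corrected theorem allows wider tuning ranges and has a smaller random error. We also determine exactly when the printed rates are valid under a Lipschitz bias. **Managerial implications:** A reliable estimate needs clusters that hold many observations and are small in every direction. The printed rates reflect only the first requirement, and so favor clusters that are too large.

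**Key words:** Contextual Optimization, Decision-dependent Uncertainty, Chance Constraints, Uniform Consistency

## 1. Introduction

A contextual chance-constrained program chooses a decision $z$ after observing a context $x$, subject to a bound on the risk of failure. When the decision changes the law of the outcome $Y$, the problem is

$$
\begin{aligned}
\min_{z\in\mathcal Z}\quad & L(z\mid x)=\mathbb E_{Y\sim f(\cdot\mid z,x)}[l(z,Y)],\\
\text{s.t.}\quad & g_\xi(z\mid x)=\mathbb P_{Y\sim f(\cdot\mid z,x)}\big(\psi_\xi(z,Y)\le 0\big)\ge 1-\alpha_\xi,\qquad \xi=1,\dots,\Xi .
\end{aligned}
\tag{1}
$$

Liu et al. (2026), called *the source* below, replace $g_\xi$ by a frequency within a cluster of past observations. The cluster consists of the $k$ nearest neighbors (kNN), the points in a ball (LSA), or the points in a leaf of a tree (CART). Their Theorem 1 asserts that the estimate is consistent uniformly in the decision.

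Their proof applies the Vapnik–Chervonenkis (VC) inequality separately to a numerator and a denominator. It then controls the ratio and passes to the limit through two continuity lemmas. Trees are treated separately by importing a regression theorem.

This paper makes three contributions.

First, we give one short proof for all three weights. Once the past decisions and contexts are fixed, there are only polynomially many clusters, and the outcomes in each are independent. One exponential-moment estimate and a union bound control them all. The proof (Sections EC.1–EC.3) uses the inequalities of Jensen and Markov, the Borel–Cantelli lemma, and the count of regions cut out by hyperplanes. It has no ratio to control and imports no empirical-process or regression theorem.

Second, we correct the statement. **The theorem cannot be proved exactly as printed, because it is false.** Section 5 gives a counterexample for each of four points.

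1. The sets $\{y:\psi_\xi(z,y)\le0\}$ need a complexity condition. The source's proof treats them as a VC class. We use a weaker condition, which is already necessary when the uncertainty is exogenous.
2. The printed rates omit the bias. They hold only when the bias is small enough.
3. For trees, the claim holds if one random split direction is drawn per level. It can fail if directions are drawn independently at each node.
4. For LSA, small balls must carry enough probability. The source's proof also uses this.

Third, we deduce the source's Theorem 2, on asymptotic optimality, with its full conclusion and fewer hypotheses.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. The proofs are in the Electronic Companion.

## 2. Relevant Literature

### 2.1. Contextual optimization with chance constraints

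The weights come from Bertsimas and Kallus (2020). Pagnoncelli et al. (2009) analyze sample averages of chance constraints, and Lin et al. (2022) and Rahimian and Pagnoncelli (2023) add contexts. The source extends this work to decisions that affect the outcome. Our Theorem 2(ii) uses the standard compactness argument of this literature.

### 2.2. Uniform bounds for local averages

Our ingredients are classical. Conditioning on the covariates and taking a union bound over neighborhoods is the usual method for a *single* response. See Devroye (1978) and Jiang (2019) for kNN, Bertsimas and McCord (2019) for trees, and Bettinger et al. (2025) for general local averages. A chance constraint needs infinitely many responses, one for each decision. We handle them by the symmetrization of Vapnik and Chervonenkis (1971), applied inside one cluster.

Two earlier results are closest. Portier (2021, Theorem 2) obtains the kNN rate in our Theorem 1(ii) for VC classes and Lipschitz bias, using concentration bounds derived from Talagrand's work. Balsubramani et al. (2019, Theorem 8) bound empirical conditional probabilities uniformly over two VC classes. Citing either would shorten part of the source's proof, but would leave the difficulty inside the citation. Our direct argument avoids both, covers the three weights together, and does not need a VC class. We claim no novelty for the order of the rates.

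### 2.3. Random trees

The argument that balanced splits shrink cells follows Wager and Walther (2015) and Wager and Athey (2018). Bladt and Lemvig (2026, Lemma 2.19) isolate the condition that every path be split often in every direction. Their Proposition 2.23 shows that centered trees with independent directions can violate it. Our tree counterexample applies their observation to median splits.

## 3. Preliminaries

As in the source, write $z=(z_1,z_2)\in\mathcal Z_1\times\mathcal Z_2=\mathcal Z$, where only $z_1$ affects $Y$. Put
$$u=(z_1,x)\in\mathcal U=\mathcal Z_1\times\mathcal X\subset\mathbb R^d .$$
The data are $(u_i,y_i)$, $i\le N$, and we call $(u_1,\dots,u_N)$ the *design*. Let $\mu$ be the law of $u_i$, and let $P_u$ be the law of $Y$ given $u$.

There are finitely many constraints, so we treat one and drop $\xi$. With $A_z=\{y:\psi(z,y)\le0\}$ we have $g(z\mid x)=P_u(A_z)$. A cluster $\mathcal C(u)\subset\{1,\dots,N\}$ of size $n(u)$ gives the estimates

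$$
\hat g(z\mid x)=\frac1{n(u)}\sum_{i\in\mathcal C(u)}\mathbb I\{y_i\in A_z\},
\qquad
\hat L(z\mid x)=\frac1{n(u)}\sum_{i\in\mathcal C(u)}l(z,y_i).
$$

Let $\hat P(x)$ be the feasible set of (1) with each $g_\xi$ replaced by $\hat g_\xi$. Balls $B(u,\rho)$ are closed and Euclidean, and $C>0$ is a tuning constant.

**Definition 1 (kNN weight).** The cluster indexes the $k=\lceil CN^\delta\rceil$ design points nearest to $u$, where $0<\delta<1$. Ties are broken without reference to the outcomes. Put $\rho_N=(k/N)^{1/d}$.

**Definition 2 (CART weight).** Here $\mathcal U=[0,1]^d$, as in the source's proof. The cluster indexes the design points in the leaf containing $u$. The tree has axis-parallel splits and the following properties.

- *Honest:* it depends only on the design and on randomness independent of the data. This randomness may include a second sample.
- *Regular:* each child receives at least a fixed fraction $\lambda>0$ of its parent's points. Leaves hold between $m$ and $2m-1$ points, where $m=\lceil CN^\delta\rceil$ and $0<\delta<1$.
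- *Random-split:* given the levels above a node, each coordinate is chosen there with probability at least a fixed $\pi>0$.

The tree is *level-wise* if all splits at the same depth share one draw of the coordinate. Let $s(u)$ be the minimum, over the coordinates, of the number of splits in that coordinate on the path to $u$.

**Definition 3 (LSA weight).** The cluster indexes the design points in $B(u,\rho_N)$, where $\rho_N=CN^{-\delta}$ and $0<\delta<1/d$.

The uniform error is
$$\Delta_N=\sup_{z\in\mathcal Z,\,x\in\mathcal X}|\hat g(z\mid x)-g(z\mid x)|.$$
The source claims convergence uniformly in $z$, almost surely for kNN and LSA and in probability for CART. It also claims $\Delta_N=O_P(a_N)$, where

$$
a_N=
\begin{cases}
\sqrt{\log N/N^{2\delta-1}} & \text{for kNN with } \tfrac12<\delta<1,\\[4pt]
\sqrt{\log N/N^{1-\delta(2d+1)}} & \text{for LSA with } 0<\delta<\tfrac1{2d+1}.
\end{cases}
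\tag{2}
$$

Below, *eventually* means almost surely for all large $N$. The positive constants $K$ and $\kappa$ do not depend on $N$, $z$ or $x$, and may change between occurrences. Probability spaces are completed, so that suprema of Borel functions are measurable.

## 4. Asymptotic Results

### 4.1. Assumptions

**Assumption 1 (Regularity).** The sets $\mathcal Z,\mathcal X,\mathcal Y$ are compact. The pairs $(u_i,y_i)$ are i.i.d. with a continuous positive density on $\mathcal U\times\mathcal Y$. The function $\psi$ is continuous in $z$ and Borel in $y$.

This follows from the source's Assumptions 1–3. The conditional density $f(y\mid u)$ is then uniformly continuous and lies between two positive constants. Hence $P_u\le KP_{u'}$ for all $u,u'$, and

$$
\omega(r):=\sup_{z}\ \sup_{\|u-u'\|\le r}|P_u(A_z)-P_{u'}(A_z)|\longrightarrow0\qquad\text{as } r\to0.
\tag{3}
$$

**Assumption 2 (Thickness).** There is $\kappa_0>0$ such that $\mu(B(u,\rho))\ge\kappa_0\rho^d$ for all $u\in\mathcal U$ and $0<\rho\le1$.

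The source uses this inequality in proving its Proposition 2. It holds whenever $\mathcal U$ is a convex body, and so is automatic in Definition 2.

The next condition measures how many ways the decisions can label a sample as feasible or infeasible. Define

$$
G(n)=\sup\ \mathbb E\,\#\big\{(\mathbb I\{Y_1\in A_z\},\dots,\mathbb I\{Y_n\in A_z\}):z\in\mathcal Z\big\}.
$$

The supremum is over independent $Y_1,\dots,Y_n$ whose laws belong to $\{P_u:u\in\mathcal U\}$.

**Assumption 3 (Pattern growth).** $\log G(n)=o(n)$.

**Proposition 1 (Sufficient conditions).** *Suppose Assumption 1 holds.*

*(i) If the sets $A_z$ have finite VC dimension, then $\log G(n)=O(\log n)$.*

*(ii) If $\psi(z,Y)$ has no atom at zero for any $z$, then $\log G(n)=o(n)$.*

*(iii) If $\psi$ is Lipschitz in $z$ uniformly in $y$, and the variables $\psi(z,Y)$ have uniformly bounded densities, then $\log G(n)=O(\log n)$.*

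Case (i) is what the source's proof takes for granted. It covers both of the source's newsvendor constraints, whose sets $A_z$ are nested. Case (ii) follows from the hypotheses of the source's Theorem 2.

The last assumption is used only in Theorem 2. It follows from the source's Assumptions 2 and 4–6.

**Assumption 4 (Loss and feasibility).** The functions $l(\cdot,y)$, $y\in\mathcal Y$, are equicontinuous. For each $z$ there are $\tau>0$ and $u$ with $\int e^{\tau|l(z,y)|}\,dP_u(y)<\infty$. The set $\hat P(x)$ is nonempty. Some optimal solution $z^*$ of (1) is a limit of decisions that satisfy all the constraints strictly.

### 4.2. Asymptotic consistency

We compare $\hat g$ with its mean given the design and the clusters,
$$
\bar g(z\mid x)=\frac1{n(u)}\sum_{i\in\mathcal C(u)}P_{u_i}(A_z).
$$
Let $b_N=\sup_{z,x}|\bar g-g|$ be the bias, and let $r(u)=\max_{i\in\mathcal C(u)}\|u_i-u\|$ be the radius of the cluster. By definition,

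$$
|\bar g(z\mid x)-g(z\mid x)|\le\omega(r(u)).
\tag{4}
$$

**Lemma 1 (Cluster deviation).** *Suppose Assumption 1 holds. For each of the three weights, eventually, every $(z,x)$ with $n=n(u)\ge1$ satisfies*

$$
|\hat g(z\mid x)-\bar g(z\mid x)|\le\sqrt{\frac{2\log G(2n)+(4d+6)\log(N+1)}{n}} .
\tag{5}
$$

It remains to check that the clusters hold many points and have small radii.

**Lemma 2 (Cluster size and radius).** *Suppose Assumptions 1 and 2 hold.*

*(i) For kNN and LSA, eventually $n(u)\ge\kappa N\rho_N^d$ and $r(u)\le K\rho_N$ for all $u$.*

*(ii) For CART there is $\theta<1$ such that eventually $r(u)\le\sqrt d\,\theta^{s(u)}$ for all $u$. For each fixed $u$, $s(u)\to\infty$ in probability. For level-wise trees, $\inf_u s(u)\to\infty$ in probability.*

Adding (4) and (5) gives the main result.

**Theorem 1 (Consistency of the estimated chance constraint).** *Suppose Assumptions 1–3 hold.*

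*(i) (Consistency) For kNN and LSA, $\Delta_N\to0$ almost surely. For CART, $\Delta_N\to0$ in probability whenever $\inf_u s(u)\to\infty$ in probability, and in particular for level-wise trees. For every tree in Definition 2, convergence in probability holds uniformly over $z_2$ and over any fixed finite set of pairs $(z_1,x)$.*

*(ii) (Sample efficiency) Suppose $\log G(n)=O(\log n)$. For kNN and LSA, eventually*

$$
\Delta_N\le K\sqrt{\frac{\log N}{N\rho_N^d}}+\omega(K\rho_N).
$$

*(iii) (The source's rates) Suppose $\log G(n)=O(\log n)$, and let $\delta$ be as in (2). Then $\Delta_N=b_N+o(a_N)$ almost surely. Thus $\Delta_N=O_P(a_N)$ if and only if $b_N=O_P(a_N)$. If $\omega(r)=O(r)$, then $\Delta_N=O(a_N)$ almost surely whenever*

$$
\delta\le\frac{d+2}{2d+2}\quad\text{(kNN)},\qquad\qquad \delta\ge\frac1{2d+3}\quad\text{(LSA)}.
\tag{6}
$$

**Remark 1.** For kNN consistency, Assumption 2 can be weakened to the requirement that $\mathcal U$ be the support of $\mu$; see Section EC.2.

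**Remark 2.** Assumption 3 is necessary for kNN consistency when $Y$ is independent of $u$ and $\psi$ does not involve $z_1$. At a fixed $u$, the estimate is then an average of $k$ i.i.d. indicators, and $k$ runs through all large integers. Let $\Pi_n$ be the number of patterns on $n$ i.i.d. outcomes. Uniform convergence of these averages forces $\mathbb E\log\Pi_n=o(n)$ (Vapnik and Chervonenkis 1971, Theorem 4). Moreover, $\log G(n)=\log\mathbb E\Pi_n\le(\mathbb E\log\Pi_n)/\log2$ (Boucheron et al. 2000). This remark is not used in any proof.

We now turn to the optimization problem.

**Theorem 2 (Asymptotic optimality).** *Fix $x$, and suppose Assumptions 1 and 4 hold. Suppose that, at each $z$, $\hat L(z\mid x)$ and all the $\hat g_\xi(z\mid x)$ converge to their targets almost surely (respectively, in probability). The following limits hold in the same sense.*

*(i) There are $z^N\in\hat P(x)$ such that $z^N\to z^*$, and both $\hat L(z^N\mid x)$ and $L(z^N\mid x)$ converge to $L(z^*\mid x)$.*

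*(ii) Suppose the assumed convergence is uniform in $z$, and let $\hat z^N$ minimize $\hat L(\cdot\mid x)$ over $\hat P(x)$ to within $o(1)$. Then its distance to the optimal set tends to zero, and both $\hat L(\hat z^N\mid x)$ and $L(\hat z^N\mid x)$ converge to $L(z^*\mid x)$.*

*Under Assumption 2, the pointwise hypothesis holds almost surely for kNN and LSA, and in probability for every tree in Definition 2. The uniform hypothesis holds whenever Theorem 1(i) gives $\Delta_N\to0$ for each constraint.*

Part (i) is the conclusion of the source's Theorem 2. It needs neither that theorem's Wasserstein and bounded-density hypotheses nor our Assumption 3.

## 5. Illustrative Examples: Why the Corrections Are Needed

Each example takes $l\equiv0$ and a uniform design, and satisfies all the printed hypotheses of the source's Theorem 1 for the weight concerned.

**Proposition 2 (Counterexamples).**

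*(i) (Constraint complexity) There is a 1-Lipschitz $\psi$, with $Y$ uniform on $[0,1]$ and independent of the decision and context, such that $\sup_z|\hat g-g|\ge1/2$ for every sample and every choice of nonempty clusters.*

*(ii) (Bias) Let $\mathcal U=[0,1]^d$, and let $t$ be the last coordinate of $u$. For a continuous increasing $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$, set*

$$
f(y\mid u)=1+\varphi(t)\big(\tfrac12-y\big)\quad(0\le y\le1),\qquad \psi(z,y)=y-\tfrac12 .
\tag{7}
$$

*If $\varphi(t)=t$, then $\Delta_N/a_N\to\infty$ almost surely for every $\delta$ in (2) that violates (6). If $\varphi(t)=1/\log(e/t)$, the same holds for every $\delta$ in (2).*

*(iii) (Trees) Take (7) with $u=(z_1,x)\in[0,1]^2$ and $\varphi(t)=t$. Split each node holding at least $2m$ points at a median. Independently at each node, choose $z_1$ with probability $3/4$ and $x$ with probability $1/4$. Then, for all large $N$,*

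$$
\mathbb P\Big(\max_{x\in\{0,1\}}\ \sup_z|\hat g(z\mid x)-g(z\mid x)|\ge\tfrac1{16}\Big)\ge\tfrac23 .
$$

*(iv) (Thickness) Let $\mathcal Z=[0,1]$ and $\mathcal X=\{(x_1,x_2):0\le x_1\le1,\ 0\le x_2\le e^{-1/x_1}\}$, with $e^{-1/0}=0$. The LSA cluster at the origin is empty with probability tending to one.*

Part (ii) shows that the thresholds in (6) are exact. Part (iii) also shows that the tree result imported by the source (Bertsimas and McCord 2019, Lemma 7) cannot hold in general when directions are drawn node by node.

## 6. Conclusion

Uniform consistency of contextual cluster weights follows from the bias bound (4), the deviation bound (5), and an estimate of cluster sizes and radii. The same argument identifies the conditions missing from the printed theorem. It relies on the clusters being chosen without the outcomes that are averaged, so it does not cover trees that are not honest.

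---

# Electronic Companion: Proofs

Sections EC.1–EC.3 are the complete proof of Theorem 1.

## EC.1. Proof of Lemma 1

Condition on the design and on any auxiliary randomness. The clusters are now fixed, and the $y_i$ are independent with laws $P_{u_i}$.

*There are at most $(N+1)^{2d+1}$ clusters.* A tree has at most $N$ leaves.

The ball $B(a,\rho)$ contains $u_i$ exactly when $\|u_i\|^2-2a\cdot u_i+b\le0$, where $b=\|a\|^2-\rho^2$. Decreasing $b$ slightly removes all equalities without changing the selected set. That set is therefore determined by a region of an arrangement of $N$ hyperplanes in $\mathbb R^{d+1}$. There are at most $\sum_{j\le d+1}\binom Nj\le(N+1)^{d+1}$ such regions (Matoušek 2002, Section 6.1). This covers LSA.

Since $\mu$ has a density, almost surely no $d+2$ design points lie on one sphere. A kNN cluster is then the set selected by a ball with at most $d$ tied points deleted. This costs a further factor of at most $(N+1)^d$.

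*One cluster.* Fix a cluster $I$ of size $n\ge1$. Let the $y_i'$ be independent copies of the $y_i$, and let the $\sigma_i$ be independent fair signs. Put
$$
S=\sup_z\Big|\sum_{i\in I}\big(\mathbb I\{y_i\in A_z\}-P_{u_i}(A_z)\big)\Big|,
\qquad
e_i(z)=\mathbb I\{y_i\in A_z\}-\mathbb I\{y_i'\in A_z\}.
$$
For $t>0$,

$$
\mathbb E e^{tS}\le\mathbb E\sup_z e^{t|\sum_{i\in I}e_i(z)|}
=\mathbb E\sup_z e^{t|\sum_{i\in I}\sigma_ie_i(z)|}
\le2G(2n)\,e^{nt^2/2}.
$$

The first step is Jensen's inequality. The second holds because exchanging $y_i$ and $y_i'$ changes the sign of $e_i$ and preserves the joint law. For the third, fix the $2n$ outcomes and bound the supremum by a sum over their patterns. Averaged over the signs, each pattern contributes at most $2(\cosh t)^n\le2e^{nt^2/2}$. The expected number of patterns is at most $G(2n)$.

Markov's inequality gives $\mathbb P(S>nt)\le2G(2n)e^{-nt^2/2}$. When $t$ is the right side of (5), this bound equals $2(N+1)^{-(2d+3)}$. Summing over the clusters, (5) fails somewhere with probability at most $2(N+1)^{-2}$. The Borel–Cantelli lemma completes the proof. Q.E.D.

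## EC.2. Proof of Lemma 2

Let $\nu(R)$ count the design points in a fixed set $R$. It is binomial, so $\mathbb Ee^{\nu(R)}\le e^{2N\mu(R)}$ and $\mathbb Ee^{-\nu(R)}\le e^{-N\mu(R)/2}$. Take, for each $N$, a deterministic family of polynomially many sets. By Markov's inequality and Borel–Cantelli, eventually every set in the family satisfies

$$
\tfrac12N\mu(R)-K\log N\le\nu(R)\le2N\mu(R)+K\log N .
\tag{EC.1}
$$

(i) Note that $N\rho_N^d$ grows as a positive power of $N$. Let $\rho=M\rho_N$ for a constant $M$. Apply (EC.1) to the balls of radius $\rho/2$ centered on a $1/N$-net of $\mathcal U$ with $O(N^d)$ points. For large $N$, every $B(u,\rho)$ contains one of these balls. By Assumption 2, eventually
$$\nu(B(u,\rho))\ge\kappa_02^{-d-2}M^dN\rho_N^d\qquad\text{for all }u .$$
For LSA take $M=1$. For kNN take $M$ large enough that the right side is at least $N\rho_N^d=k$. Then $r(u)\le M\rho_N$.

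For Remark 1, keep $\rho>0$ fixed instead. If $\mathcal U$ is the support of $\mu$, compactness gives $\inf_u\mu(B(u,\rho/2))>0$. So eventually every kNN radius is at most $\rho$.

(ii) Apply (EC.1) to the open and closed boxes with corners on the grid of mesh $1/N$. Every box lies between two of these, the inner one possibly empty, whose masses differ by $O(1/N)$. So (EC.1) holds for all boxes, with a larger $K$.

Every node $R$ has $\nu(R)\ge m$, and $m/\log N\to\infty$. Hence eventually all nodes satisfy $N\mu(R)/3\le\nu(R)\le3N\mu(R)$. By regularity, each child has at least a fraction $\lambda/9$ of its parent's mass. The density is bounded above and below, so each child has at least a fixed fraction $1-\theta>0$ of its parent's volume. Its sibling therefore has at most the fraction $\theta$. Each split thus multiplies the side it cuts by at most $\theta$, which gives $r(u)\le\sqrt d\,\theta^{s(u)}$.

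A leaf at depth $D$ satisfies $\lambda^DN\le2m$. So every path has at least $D_N=\lfloor\log(N/2m)/\log(1/\lambda)\rfloor$ splits, and $D_N\to\infty$. On the path to a fixed $u$, the number of the first $D_N$ splits that use a given coordinate stochastically dominates a binomial variable with parameters $(D_N,\pi)$. Hence $s(u)\to\infty$ in probability. In a level-wise tree these counts are the same on every path. Q.E.D.

## EC.3. Proof of Theorem 1

(i) By Lemma 2(i) and Definition 2, eventually every cluster has at least $\kappa N^\gamma$ points, for some $\gamma>0$. By Assumption 3, the right side of (5) tends to zero uniformly. By (3) and Lemma 2, the right side of (4) tends to zero in each of the stated senses.

(ii) Since $\kappa N\rho_N^d\le n(u)\le N$, inequality (5) gives, eventually,

$$
|\Delta_N-b_N|\le\sup_{z,x}|\hat g-\bar g|\le K\sqrt{\frac{\log N}{N\rho_N^d}} .
\tag{EC.2}
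$$

Also $b_N\le\omega(K\rho_N)$ by (4).

(iii) The quantity $N\rho_N^d$ has order $N^\delta$ for kNN and $N^{1-\delta d}$ for LSA. Since $\delta>2\delta-1$ and $1-\delta d>1-\delta(2d+1)$, the right side of (EC.2) is $o(a_N)$.

If $\omega(r)=O(r)$, then $b_N=O(\rho_N)$. This is $O(a_N)$ when $(1-\delta)/d\ge\delta-\tfrac12$ for kNN, and when $2\delta\ge1-\delta(2d+1)$ for LSA. These are the conditions (6). Q.E.D.

## EC.4. Proof of Proposition 1

Part (i) is the lemma of Sauer (1972): a class of VC dimension $v$ has at most $(n+1)^v$ patterns on $n$ points.

The other parts use the classical bracketing argument. Let $D(z,\eta)$ be the set of $y$ for which $\mathbb I\{y\in A_{z'}\}$ is not constant over $z'\in\mathcal Z\cap B(z,\eta)$. Suppose $J$ such balls cover $\mathcal Z$, and each associated set $D$ has $P_u(D)\le\varepsilon$ for all $u$. Within one ball there are at most $2^{\#\{i:Y_i\in D\}}$ patterns. Independence gives
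$$G(n)\le J(1+\varepsilon)^n .$$

(ii) By continuity in $z$, the set $D(z,\eta)$ decreases to a subset of $\{y:\psi(z,y)=0\}$ as $\eta\downarrow0$. Its probability tends to zero, uniformly in $u$ because $P_u\le KP_{u'}$. Compactness supplies a finite $J$ for each $\varepsilon>0$. Hence $\limsup_n n^{-1}\log G(n)\le\varepsilon$.

(iii) Take $\eta=1/n$, so that $J$ is polynomial in $n$. Since $D(z,\eta)\subset\{y:|\psi(z,y)|\le K/n\}$, we may take $\varepsilon=O(1/n)$. Q.E.D.

## EC.5. Proof of Theorem 2

Fix $z$ and write $\ell=l(z,\cdot)$. The bounds on $f$ show that $\ell$ is Lebesgue integrable and that its exponential moment in Assumption 4 is bounded uniformly in $u$. Uniform continuity of $f$ then makes $u\mapsto\int\ell\,dP_u$ uniformly continuous. Together with equicontinuity, this shows that $L(\cdot\mid x)$ is continuous. We now suppress $x$.

(i) Choose strictly feasible decisions $w^j\to z^*$. Call $j$ *good* at sample size $N$ if $w^j\in\hat P$ and $|\hat L(w^j)-L(w^j)|\le1/j$. Each fixed $j$ is good eventually (respectively, with probability tending to one).

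Let $j_N$ be the largest good $j\le N$, and put $z^N=w^{j_N}$. If there is none, put $j_N=0$ and take any point of $\hat P$. Then $j_N\to\infty$, and continuity of $L$ gives all three limits.

(ii) By passing to subsequences, it suffices to treat almost sure convergence. Part (i) gives $\limsup\hat L(\hat z^N)\le L(z^*)$.

Let $\hat z^N\to\bar z$ along a subsequence. For each constraint, uniform convergence gives $\liminf g(\hat z^N)\ge1-\alpha$. Continuity of $\psi$ gives $\limsup A_{\hat z^N}\subset A_{\bar z}$. By Fatou's lemma and (3), $g(\bar z)\ge1-\alpha$, so $\bar z$ is feasible. Along the same subsequence,
$$L(\bar z)=\lim L(\hat z^N)=\lim\hat L(\hat z^N)\le L(z^*).$$
Thus $\bar z$ is optimal, and compactness of $\mathcal Z$ gives the claims.

*The hypotheses for the three weights.* For $\hat g$, use Theorem 1(i). At a fixed $z$, apply it to the single set $A_z$, for which $G\equiv1$.

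For $\hat L$, equicontinuity and compactness give finitely many functions $\ell$ that approximate every $l(z,\cdot)$ within $\varepsilon$, uniformly in $y$. It suffices to treat one of them. Its exponential moment and Taylor's formula give
$$\int\exp\Big(t\Big(\ell-\int\ell\,dP_u\Big)\Big)dP_u\le e^{Kt^2}$$
for small $|t|$ and all $u$. Condition as in Section EC.1. By Markov's inequality, the average of $\ell$ over a cluster of size $n$ differs from its mean by more than $\varepsilon$ with probability at most $2e^{-\kappa n}$.

There are polynomially many clusters, and eventually each has at least $\kappa N^\gamma$ points. So eventually no cluster deviates by more than $\varepsilon$. The bias vanishes by Lemma 2 and the uniform continuity of $u\mapsto\int\ell\,dP_u$. Q.E.D.

## EC.6. Proof of Proposition 2

(i) Take $\mathcal Z=[0,1]^2$ and $\mathcal X=[0,1]$. List as $F_1,F_2,\dots$ the finite unions of closed rational intervals in $[0,1]$ with total length at most $1/2$. The set
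$$
T=(\{0\}\times[0,1])\cup\bigcup_{j\ge1}(\{1/j\}\times F_j)
$$
is compact. Put $\psi(z,y)=\operatorname{dist}((z_2,y),T)$, so that $A_z=F_j$ when $z_2=1/j$. Every finite sample of outcomes lies in some $F_j$. At the corresponding decision, $\hat g=1$ and $g\le1/2$.

(ii) Here $g=\tfrac12+\varphi(t)/8$ and $G\equiv1$. By Lemma 2, the cluster at $u=0$ eventually lies in $[0,K\rho_N]^d$ and has at least $\kappa N\rho_N^d$ points. By (EC.1), the slab $[0,K\rho_N]^{d-1}\times[0,\eta\rho_N]$ holds at most $2\eta K^{d-1}N\rho_N^d+O(\log N)$ points. For a small fixed $\eta>0$, this is at most half of the cluster. Hence eventually
$$b_N\ge\varphi(\eta\rho_N)/16 .$$
For $\varphi(t)=t$, the ratio of this bound to $a_N$ diverges whenever (6) fails. For $\varphi(t)=1/\log(e/t)$, the bound has order $1/\log N$, so the ratio always diverges. Apply Theorem 1(iii).

(iii) The tree satisfies Definition 2 with $\lambda=1/3$ and $\pi=1/4$. Draw the directions in advance on the infinite binary tree. The nodes reached using only $z_1$-splits form a branching process with two offspring with probability $3/4$, and none otherwise. Its extinction probability is the smaller root of $q=\tfrac14+\tfrac34q^2$, which is $1/3$.

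So, with probability at least $2/3$, some leaf is a full strip $I\times[0,1]$. For $z_1\in I$ we then have $\hat g(z\mid0)=\hat g(z\mid1)$, whereas $g(z\mid1)-g(z\mid0)=1/8$. One of the two errors is at least $1/16$.

(iv) The expected size of the cluster is $O(Ne^{-1/\rho_N})$, which tends to zero. Q.E.D.
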